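\documentclass[11pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{hyperref}
\usepackage[letterpaper,margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ZQ}{\mathbb{Z}_Q}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\sens}{\operatorname{sens}}
\newcommand{\react}{\operatorname{react}}
\newcommand{\steer}{\operatorname{steer}}

\title{An Unbounded Price of Universal Truthfulness\\ for Sublogarithmic Distributed Mechanisms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
When every agent has one private weight, a distributed algorithm can be made truthful with payments exactly when it is monotone. Hirvonen and Ranjbaran asked whether this requirement has a cost in the LOCAL model. We show that it does, and that the cost can be arbitrarily large.

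For every $K$ and $\varepsilon>0$ we construct a locally checkable binary maximisation problem on a class of input-labelled bounded-degree graphs. A deterministic algorithm computes a $(1+\varepsilon)$-approximation in $O(\log^* n)$ rounds. Every deterministic or universally truthful mechanism needs $\Omega(\log n)$ rounds to compute even a $K$-approximation, and this holds already for weights $0$ and $1$. For fixed $\varepsilon$ the factor $K$ is polynomial in the maximum degree. The round bound is tight for universally truthful mechanisms. A second construction, with non-binary allocations, gives an arbitrarily large gap even when the mechanism may withhold service from any agent.

In both problems truthfulness forces instability: resampling the bids of a constant number of agents changes $\Omega(n)$ outputs on average. Mechanisms that are only truthful in expectation match the ratios of the non-truthful algorithms in a constant number of rounds. The problems are designed for the separation, and the question remains open for classical problems such as weighted independent set.
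\end{abstract}

\section{Introduction}

A mechanism allocates resources to agents who know their own values and may misreport them. If the private information of each agent is a single number, the task of the designer has a simple description. By Myerson's lemma~\cite{myerson}, an allocation algorithm can be equipped with truthful payments if and only if it is \emph{monotone}, meaning that an agent never receives less by bidding more. Maximising the total welfare exactly is monotone, but approximation algorithms often are not. In any model of computation where exact optimisation is too expensive, we must therefore ask whether monotone algorithms approximate as well as arbitrary ones.

Hirvonen and Ranjbaran~\cite{hr} brought this question to distributed graph algorithms. They observed that in the LOCAL model the payments of a monotone algorithm can be computed without additional communication, and they gave monotone algorithms for weighted independent set, vertex cover, dominating set and a colouring problem. They left open whether there is a \emph{price of truthfulness}: can a fast non-monotone algorithm have a better approximation ratio than every fast monotone algorithm?

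There are reasons to expect that the answer is no. In the LOCAL model computation is free and the constraints are known. A node can simulate an algorithm on every possible vector of nearby bids and find each violation of its own monotonicity. It can also solve any nearby subproblem exactly. The usual sources of hardness in algorithmic mechanism design are thus absent. We show that the answer is nevertheless yes.

\subsection{Our contribution}

Our lower bounds apply to deterministic truthful mechanisms, and more generally to \emph{universally truthful} mechanisms, which are truthful for every outcome of their random bits. They are unconditional. They hold even if the nodes share randomness and know the whole network in advance, so that only the bids have to be communicated.

The main result is Theorem~\ref{thm:binary} in Section~\ref{sec:binary}. For every integer $K\ge 2$ and every $0<\varepsilon\le 1$ we construct a binary maximisation problem on a class of input-labelled graphs of maximum degree $\Delta=\operatorname{poly}(K/\varepsilon)$, with the following complexities.

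\begin{center}
\begin{tabular}{lll}
\hline
Requirement & Approximation ratio & Rounds\\
\hline
deterministic, no incentive constraints & $1+\varepsilon$ & $O(\log^* n)$\\
truthful in expectation & $1+\varepsilon$ & $O(1)$\\
deterministic truthful, or universally truthful & $K$ & $\Omega(\log n)$\\
universally truthful & $1+\varepsilon$ & $O(\log n)$\\
\hline
\end{tabular}
\end{center}

The upper bounds hold for arbitrary non-negative weights, and the lower bound uses only the weights $0$ and $1$. Hidden constants depend on $K$ and $\varepsilon$. Thus, in $o(\log n)$ rounds, universal truthfulness can cost a factor $\Delta^{\Omega(1)}$.

In this problem an agent may be served as a side effect of a decision, and the mechanism cannot prevent it. One might suspect that the gap disappears if service can always be withheld. In Section~\ref{sec:disposal} we show that it does not, at least when allocations can have several sizes. For every $K$ there is such a problem, and a constant $\alpha=\alpha(K)$, for which ratio $\alpha$ takes $O(\log^* n)$ rounds, while a universally truthful mechanism with ratio $K\alpha$ takes $\Omega(\log n)$ rounds (Theorem~\ref{thm:disposal}).

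Both round bounds follow from a stronger statement. For a suitable distribution of bids, the mechanisms in question must change $\Omega(n)$ outputs on average when the bids at one random location are resampled. So their outcome cannot be maintained with few changes as the bids evolve. Their outputs also cannot be computed on demand, as in local computation mechanisms~\cite{hmv}, without reading $\Omega(n)$ bids per output on average.

The proofs have two parts. The first builds a lottery into a deterministic problem (Sections~\ref{sec:checksum} and~\ref{sec:stable}). Each location picks an option, and the effect of the option depends on a checksum of the neighbouring choices. We prove that a stable algorithm can react to the bids or steer the checksums, but gains essentially nothing from trying to do both (Theorem~\ref{thm:stable}). The second part designs lotteries that are good on average, but whose unlucky outcomes contradict monotonicity. An ordinary algorithm can accept these outcomes. A monotone algorithm has to steer away from them, and then it cannot react to the bids.

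\subsection{Open questions}

\begin{enumerate}
	\item \emph{Classical problems.} Hirvonen and Ranjbaran also asked for natural examples. Our problems are built for the purpose, so that part of their question remains. In particular, neither construction is both binary and closed under taking subsets. Is there a gap for such a problem, for example for weighted independent set?
	\item \emph{Truthfulness in expectation.} Our problems are easy under this weaker requirement. Does every local approximation algorithm have an equally good and equally fast counterpart that is truthful in expectation?
	\item \emph{Minimisation.} Is there a similar gap for binary minimisation problems?
\end{enumerate}

\subsection{Related work}

The closest work is that of Hirvonen and Ranjbaran~\cite{hr}, whose framework we use. Hassidim, Mansour and Vardi~\cite{hmv} designed mechanisms in the related model of local computation algorithms. Earlier work on distributed mechanisms concentrated on global tasks; see the survey~\cite{fss}. We know of no earlier separation between monotone and arbitrary approximation algorithms in the LOCAL model.

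In centralised computing, gaps are known for agents with many private parameters. Papadimitriou, Schapira and Singer~\cite{pss} proved one for combinatorial public projects, and Dobzinski~\cite{dobzinski} constructed a problem with an unbounded gap. Dobzinski and Dughmi~\cite{dd} separated universal truthfulness from truthfulness in expectation. Our mechanisms of the latter kind use their principle of optimising over a fixed set of lotteries. For single-parameter agents, Chawla, Immorlica and Lucier~\cite{cil} ruled out efficient black-box transformations that preserve the approximation ratio, and Pass and Seth~\cite{ps} extended this to known constraints under cryptographic assumptions. These results concern bounded time, queries or message size, none of which is restricted in the LOCAL model.

The proof of Theorem~\ref{thm:stable} adapts the overlap gap method, which Gamarnik and Sudan~\cite{gs} introduced for local algorithms and which was later extended to stable algorithms; see~\cite{gjw}. We borrow two specific ideas. The forbidden sequence of solutions, each a little away from all previous ones, is due to Wein~\cite{wein} and was also used by Bresler and Huang~\cite{bh}. Using reversibility to keep an algorithm both successful and stable along a random walk is due to Huang and Sellke~\cite{hs}. Average sensitivity of graph algorithms was introduced by Varma and Yoshida~\cite{vy}, and Fleming, Hopkins and Yoshida~\cite{fhy} derive locality lower bounds from sensitivity lower bounds. The lower bounds in these works show that an objective is hard for all stable algorithms. Our objective is easy for stable algorithms. We apply the method to a different objective, which bounds the welfare from above only when the algorithm is monotone.

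\section{Preliminaries} \label{sec:preliminaries}

\subsection{Game theory and mechanism design}

Each agent $i$ has a private weight $w_i\ge 0$ and reports a bid. A solution gives it an \emph{allocation} $x_i\ge 0$, and its utility is $w_ix_i$ minus its payment. The \emph{welfare} of the solution is $\langle w,x\rangle=\sum_i w_ix_i$, and $\OPT(w)$ is the largest welfare of a feasible solution.

A deterministic mechanism is \emph{truthful} if bidding $w_i$ maximises the utility of $i$, whatever the others bid. An algorithm is \emph{monotone} if $x_i$ is non-decreasing in the bid of $i$ when the other bids are fixed. Truthful mechanisms are monotone on any set of permitted weights. Indeed, if bids $b<b'$ give allocations $x$ and $x'$, then adding the incentive constraints of the weights $b$ and $b'$ gives $(b'-b)(x'-x)\ge 0$. The same calculation shows that maximising the welfare over a set that does not depend on the bids is monotone.

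Conversely, every monotone algorithm has truthful payments, and the payment of $i$ is determined by its bid and by $x_i$ as a function of that bid~\cite{myerson,at}. The payment can therefore be computed from the same neighbourhood as $x_i$~\cite{hr}.

A randomised mechanism is \emph{universally truthful} if it is truthful for every fixing of all random bits. This includes deterministic truthful mechanisms. It is \emph{truthful in expectation} if bidding $w_i$ maximises the expected utility. For this it suffices, with the payments above, that the expected allocations are monotone.

\subsection{Local optimisation problems}

We consider maximisation problems in which feasibility can be verified by inspecting the inputs and outputs within a constant distance of every node. A problem is \emph{binary} if all allocations are $0$ or $1$, and then an agent with $x_i=1$ is \emph{selected}. A problem has \emph{free disposal} if lowering the allocation of any agent preserves feasibility. An \emph{$\alpha$-approximation} always outputs a feasible solution and has expected welfare at least $\OPT(w)/\alpha$ for all permitted weights $w$.

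\subsection{Distributed computing}

We use the LOCAL model~\cite{linial}, with unique identifiers of $O(\log n)$ bits, synchronous rounds, and no limits on message size or computation. The output of a node after $T$ rounds depends only on the bids within distance $T$. We work in the trusted setting of~\cite{hr}, where the agents control only their bids. This makes the lower bounds stronger. Asymptotic notation in $n$ treats the problem as fixed.

\subsection{Notation and tools}

We write $[k]=\{1,\dots,k\}$ and represent $\ZQ$ by $[Q]$. The neighbourhood of $v$ is $N(v)$, and $N^+(v)=N(v)\cup\{v\}$. The Hamming distance is $\dist$, and $t_+=\max\{t,0\}$. We use three standard results.

\begin{enumerate}
	\item \emph{Bounded differences}~\cite{mcdiarmid}. Let $Y$ be a function of at most $k$ independent random variables, each of which can change $Y$ by at most $b$. Then for $t\ge 0$,
	\begin{equation} \label{eq:bd}
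		\Pr[Y\ge \E Y+t]\le \exp\bigl(-2t^2/(kb^2)\bigr).
	\end{equation}
	\item \emph{Expanders.} For every $D\ge 3$ and all large even $n$, there is a simple $D$-regular graph on $n$ nodes whose non-trivial eigenvalues are at most $3\sqrt D$ in absolute value~\cite{friedman}. By the expander mixing lemma~\cite{ac}, if no node of a set $Y$ has a neighbour in a set $X$ in this graph, then
	\begin{equation} \label{eq:mixing}
		|X|\,|Y|\le 9n^2/D.
	\end{equation}
	\item \emph{Ramsey graphs}~\cite{erdos}. For every large $q$ there is a triangle-free graph on $q$ vertices whose independent sets have size $O(\sqrt q\log q)$.
\end{enumerate}

\section{Checksum problems} \label{sec:checksum}

In this section we define the family of problems used in both separations and give fast algorithms for them.

A \emph{gadget} consists of a finite set $A$ of agents, a finite set $\mathcal O$ of \emph{options}, an integer $Q\ge 2$, and an allocation vector $x(o,c)\in\mathbb R_{\ge 0}^A$ for every $o\in\mathcal O$ and $c\in\ZQ$. A \emph{label} is a pair $(o,r)$ in $Z=\mathcal O\times\ZQ$. We call $r$ its \emph{nonce}.

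A gadget and an integer $D$ define a \emph{checksum problem}. An instance consists of a simple $D$-regular graph $H$ on $n$ nodes, called \emph{sites}. Each site $v$ receives as input an ordering of its neighbours in $H$ and a \emph{table} $h_v\colon Z^D\to\ZQ$. The communication network is $H$ with a copy of $A$ attached to every site as leaves. It has $\Theta(n)$ nodes and maximum degree $\Delta=D+|A|$. For a site $v$, the set $N(v)$ always refers to $H$.

In a solution each site $v$ outputs a label $z_v=(o_v,r_v)$. The \emph{checksum} of $v$ is
\[
	c_v(z)=r_v+h_v\bigl((z_u)_{u\in N(v)}\bigr)\in\ZQ,
\]
and the agents at $v$ must receive the allocations $x(o_v,c_v(z))$. The sites themselves receive nothing. In the variant \emph{with free disposal}, the agents may receive any non-negative allocations up to these values. In both variants a site can check its constraint by looking at its neighbours in the network, and every labelling $z\in Z^n$ gives a feasible solution. A binary checksum problem is thus a weighted constraint satisfaction problem: the labels are the variables, and each agent owns one constraint.

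We think of an option $o$ as a lottery with mean $\bar x(o)=\E_c\,x(o,c)$, where $c$ is uniform in $\ZQ$. A gadget is \emph{$\alpha$-covered} if for all $o$ and $c$ there is an option $o'$ with $\bar x(o')\ge x(o,c)/\alpha$ in every coordinate.

\begin{lemma} \label{lem:algorithms}
	Consider a checksum problem with an $\alpha$-covered gadget, with or without free disposal. For arbitrary non-negative weights, it has a deterministic $\alpha$-approximation that runs in $O(\log^* n)$ rounds, and an $\alpha$-approximation that is truthful in expectation and runs in $O(1)$ rounds.
\end{lemma}

\begin{proof}
	Let $w_v$ be the vector of bids at site $v$. The site picks an option $o_v$ that maximises $\langle w_v,\bar x(o)\rangle$, and an independent uniform nonce. The table $h_v$ does not read $r_v$, so $c_v$ is uniform and the expected allocation at $v$ is $\bar x(o_v)$. This vector maximises the welfare over a fixed set, so it is monotone. The expected welfare is
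	\[
		\sum_v\max_o\langle w_v,\bar x(o)\rangle\ \ge\ \frac1\alpha\sum_v\max_{o,c}\langle w_v,x(o,c)\rangle\ \ge\ \frac{\OPT(w)}{\alpha}.
	\]
	This proves the second claim.

	For the first claim we keep the options and fix the nonces by the method of conditional expectations. In $O(\log^* n)$ rounds, colour the sites with $O(1)$ colours so that sites of the same colour are at distance at least $3$~\cite{linial}. Process the colours in order. Each site $v$ of the current colour picks the nonce that maximises the expected welfare at the sites of $N^+(v)$, conditioned on the nonces of earlier colours. This takes $O(1)$ rounds. The nonce of $v$ affects no site outside $N^+(v)$, and these sets are disjoint within a colour class. Hence the conditional expectation of the total welfare never decreases.
\end{proof}

\section{A limit on stable algorithms} \label{sec:stable}

In this section we bound what an algorithm can achieve on a checksum problem if its output changes slowly with the bids. Incentives play no role yet.

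Fix a gadget, a finite set $\Theta$ of \emph{types}, and a distribution $\mu$ on $\Theta$ with full support. In our applications a type is the vector of bids at one site. Let $\theta\sim\mu^n$, and obtain $\theta'$ from $\theta$ by choosing a uniformly random site and resampling its type from $\mu$. The \emph{sensitivity} of a map $f\colon\Theta^n\to Z^n$ is
\[
	\sens(f)=\E\,\dist\bigl(f(\theta),f(\theta')\bigr).
\]
On a fixed instance and with fixed random bits, an algorithm defines such a map. The sensitivity of the algorithm is the average of $\sens(f)$ over the random bits.

\begin{lemma} \label{lem:sensitivity}
	Let $D\ge 2$. A $T$-round algorithm has sensitivity at most $D^{T+1}$. If instead the label of each site is computed by reading bids adaptively, and $p$ bids are read in expectation for a uniformly random site, then the sensitivity is at most $p$.
\end{lemma}

\begin{proof}
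	In the first case only the sites within distance $T$ of the resampled site can change their labels. In the second case the label of $v$ can change only if its computation on $\theta$ reads a bid at the resampled site. If it reads $p_v$ bids, this has probability at most $p_v/n$. Sum over $v$ and take expectations.
\end{proof}

A \emph{score} is a function $g\colon\Theta\times\mathcal O\times\ZQ\to\mathbb R$. The average score of a labelling $z$ with options $o_v$ is
\[
	\Phi(\theta,z)=\frac1n\sum_v g\bigl(\theta_v,o_v,c_v(z)\bigr).
\]
We compare it with two quantities that concern a single site. With $\sigma\sim\mu$, and with $c$ uniform under $\E_c$, let
\[
	\react(g)=\E_\sigma\max_o\,\E_c\,g(\sigma,o,c),
	\qquad
	\steer(g)=\max_o\,\E_\sigma\max_c g(\sigma,o,c).
\]
In the first, the option depends on the type and the checksum is random. In the second, the checksum is chosen freely and the option ignores the type.

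\begin{theorem} \label{thm:stable}
	Let $g$ be a score with values in an interval of length $R\ge 1$. There are an integer $D=O\bigl(R^9(1+\ln|Z|)^3\bigr)$ and a constant $\gamma>0$ such that for all large even $n$ there is a $D$-regular graph $H$ on $n$ sites with the following property. If the tables are independent and uniformly random, then with probability $1-o(1)$ every map $f\colon\Theta^n\to Z^n$ satisfies
	\[
		\E_\theta\,\Phi(\theta,f(\theta))\ \le\ \max\{\react(g),\steer(g)\}+1+\frac{\sens(f)}{\gamma n}.
	\]
\end{theorem}

The map $f$ may depend on the tables. By averaging, the same inequality holds for randomised algorithms.

We prove the theorem by letting the types perform a random walk. The score is high along a certain sequence of labellings only with exponentially small probability (Lemma~\ref{lem:no-ladder}). However, a map with a high score must keep moving (Lemma~\ref{lem:moving}), and a stable map moves in small steps (Lemma~\ref{lem:small-steps}). A map with both properties therefore produces such a sequence too often.

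For the rest of the section, shift $g$ and divide it by $R$ so that its values lie in $[0,1]$. For the rescaled score let $\beta=\max\{\react(g),\steer(g)\}$. Put $\lambda=1+\ln|Z|$ and
\[
	\eta=\frac1{6R},\qquad
	\delta=\frac{\eta^4}{32\lambda},\qquad
	m=\Bigl\lceil\frac{\lambda}{\eta^2}\Bigr\rceil,\qquad
	\kappa=\Bigl\lceil\ln\frac1\eta\Bigr\rceil,\qquad
	D=\Bigl\lceil\frac{9m^2}{\delta\eta}\Bigr\rceil.
\]
Let $H$ satisfy~\eqref{eq:mixing}. Put $\tau=\kappa n$ and $L=m\tau$, and note that $L$ is even. The \emph{walk} is the sequence $\theta^0,\dots,\theta^L$, where $\theta^0\sim\mu^n$ and each step resamples the type of a uniformly random site. It is independent of the tables, and each $\theta^t$ has distribution $\mu^n$.

\subsection{Ladders are rare}

A \emph{ladder} for a given walk and given tables consists of times $t_1,\dots,t_m\in\{0,\dots,L\}$ and labellings $y^1,\dots,y^m\in Z^n$ such that
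\begin{enumerate}
	\item[(L1)] $\dist(y^i,y^j)\ge\delta n$ for all $i\ne j$,
	\item[(L2)] for every $j\ge 2$ there is an $i<j$ with $\dist(y^i,y^j)\le 2\delta n$, and
	\item[(L3)] $\Phi(\theta^{t_j},y^j)\ge\beta+4\eta$ for all $j$.
\end{enumerate}

\begin{lemma} \label{lem:no-ladder}
	With probability $1-o(1)$ the tables are such that the walk has a ladder with probability at most $e^{-\eta^2n}$.
\end{lemma}

\begin{proof}
	Let $\varphi(\sigma)=\max_o\E_c\,g(\sigma,o,c)$. This function has values in $[0,1]$ and mean at most $\beta$. Call the walk \emph{typical} if $\sum_v\varphi(\theta^t_v)\le(\beta+\eta)n$ for all $t$. By~\eqref{eq:bd}, the walk is typical except with probability $(L+1)e^{-2\eta^2n}$.

	Fix a typical walk, and fix times and labellings that satisfy (L1) and (L2). We bound the probability of (L3) over the tables. Call a site $v$ \emph{fresh} if the restrictions of $y^1,\dots,y^m$ to $N(v)$ are pairwise distinct. For $i\ne j$, apply~\eqref{eq:mixing} to the set $X$ of sites where $y^i$ and $y^j$ differ. It shows that these labellings agree on $N(v)$ for at most $9n/(D\delta)\le\eta n/m^2$ sites $v$. Hence at most $\eta n$ sites are not fresh.

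	The checksums $c_v(y^j)$, for fresh $v$ and $j\in[m]$, use distinct table entries. They are therefore independent and uniform. Let $o^j_v$ be the option of $v$ in $y^j$, and consider
	\[
		Y=\sum_{j=1}^m\ \sum_{v\text{ fresh}} g\bigl(\theta_v^{t_j},o^j_v,c_v(y^j)\bigr).
	\]
	This is a sum of at most $mn$ independent variables in $[0,1]$, and $\E Y\le(\beta+\eta)mn$ because the walk is typical. The other sites contribute at most $\eta mn$ to the corresponding sum over all sites. So (L3) implies $Y\ge(\beta+3\eta)mn$, which by~\eqref{eq:bd} has probability at most $e^{-8\eta^2mn}$.

	Next we count the choices. With $\rho=2\delta$, the number of labellings within distance $\rho n$ of a given one is at most
	\[
		(e/\rho)^{\rho n}\,|Z|^{\rho n}\le\exp\bigl((2\sqrt\rho+\rho\lambda)n\bigr)\le e^{\eta^2n},
	\]
	where we used $\rho\ln(e/\rho)\le 2\sqrt\rho$. There are $|Z|^n\le e^{\eta^2mn}$ choices for $y^1$, and by (L2) at most $me^{\eta^2n}$ choices for each later labelling. Including the times, there are at most $(m(L+1))^m e^{2\eta^2mn}$ choices in total.

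	The probability of a ladder, over both the walk and the tables, is thus at most
	\[
		(L+1)e^{-2\eta^2n}+\bigl(m(L+1)\bigr)^m e^{-6\eta^2mn}=o\bigl(e^{-\eta^2n}\bigr).
	\]
	The lemma follows from Markov's inequality.
\end{proof}

\subsection{Following a map along the walk}

Now fix the tables and a map $f$, and write $F(\theta)=\Phi(\theta,f(\theta))$.

\begin{lemma} \label{lem:moving}
	With probability at least $1-(L+1)^2e^{-\eta^2n/(2\kappa)}$ the walk has the following property. For all times $s,t$ with $t\ge s+\tau$, if $F(\theta^t)\ge\beta+4\eta$ then $\dist(f(\theta^s),f(\theta^t))\ge\delta n$.
\end{lemma}

\begin{proof}
	Fix $s$ and $t$, and condition on the walk up to time $t-\tau$. This determines the options $o_v$ of $f(\theta^s)$. Let
	\[
		Y=\frac1n\sum_v\max_c g(\theta^t_v,o_v,c).
	\]
	A given site is missed by the next $\tau$ steps with probability $(1-1/n)^\tau\le\eta$. Otherwise its type at time $t$ is a new sample from $\mu$. Hence $\E Y\le\steer(g)+\eta\le\beta+\eta$.

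	Each of these $\tau$ steps is an independent choice of a site and a type. Changing one step changes $\theta^t$ at no more than two sites, and so changes $Y$ by at most $2/n$. By~\eqref{eq:bd}, we have $Y<\beta+2\eta$ except with probability $e^{-\eta^2n/(2\kappa)}$. In that case every labelling $y$ within distance $\delta n$ of $f(\theta^s)$ has $\Phi(\theta^t,y)\le Y+\delta<\beta+4\eta$. A union bound over $s$ and $t$ finishes the proof.
\end{proof}

Define $\zeta=\eta^2/(8m\kappa^2)$, and let $\gamma_0>0$ satisfy $\gamma_0\bigl((D+2)/\eta+1/\delta\bigr)=\eta\zeta$.

\begin{lemma} \label{lem:small-steps}
	Suppose that $n\ge 1/\gamma_0$, $\sens(f)\le\gamma_0n$ and $\E F>\beta+6\eta$. Then with probability at least $\eta e^{-\eta^2n/(4\kappa)}$ the walk satisfies $F(\theta^t)\ge\beta+4\eta$ for all $t\le L$, and $\dist(f(\theta^t),f(\theta^{t+1}))\le\delta n$ for all $t<L$.
\end{lemma}

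\begin{proof}
	Consider one step $(\theta,\theta')$. A changed type affects the score of one site, and a changed label affects the scores of at most $D+1$ sites. Therefore
	\[
		\E\,|F(\theta)-F(\theta')|\le\frac{1+(D+1)\sens(f)}{n}\le(D+2)\gamma_0.
	\]
	Averaging over $a\in[\beta+4\eta,\beta+5\eta]$, we find a value $a$ in this interval with
	\[
		\Pr[F(\theta)\ge a>F(\theta')]\le(D+2)\gamma_0/\eta.
	\]
	Let $S=\{\theta:F(\theta)\ge a\}$. Since $\E F\le a+\Pr[S]$, we have $\Pr[S]\ge\eta$. Call a step \emph{good} if both of its ends are in $S$ and $f$ changes by at most $\delta n$. By Markov's inequality, $f$ changes by more than $\delta n$ with probability at most $\gamma_0/\delta$. So a step is good with probability at least $\Pr[S]-\eta\zeta\ge(1-\zeta)\Pr[S]$.

	Define an operator $P$ on $L^2(\mu^n)$ by
	\[
		(Pu)(\theta)=\E\bigl[\mathbf 1\{(\theta,\theta')\text{ is good}\}\,u(\theta')\bigm|\theta\bigr].
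	\]
	The pairs $(\theta,\theta')$ and $(\theta',\theta)$ have the same distribution and being good is symmetric, so $P$ is self-adjoint. The unit vector $u=\mathbf 1_S/\sqrt{\Pr[S]}$ satisfies $\langle u,Pu\rangle\ge 1-\zeta$. Expand $u$ in an orthonormal eigenbasis of $P$. As $L$ is even, Jensen's inequality gives $\langle u,P^Lu\rangle\ge\langle u,Pu\rangle^L$. The probability that all $L$ steps are good is therefore
	\[
		\langle\mathbf 1_S,P^L\mathbf 1_S\rangle\ge\Pr[S]\,(1-\zeta)^L\ge\eta e^{-2\zeta L}=\eta e^{-\eta^2n/(4\kappa)}. \qedhere
	\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:stable}}

\begin{proof}
	Fix tables as in Lemma~\ref{lem:no-ladder}. Suppose that some map $f$ has $\sens(f)\le\gamma_0n$ and $\E F>\beta+6\eta$. For large $n$,
	\[
		\eta e^{-\eta^2n/(4\kappa)}>e^{-\eta^2n}+(L+1)^2e^{-\eta^2n/(2\kappa)}.
	\]
	So some walk has the properties in Lemmas~\ref{lem:moving} and~\ref{lem:small-steps} and has no ladder. We reach a contradiction by constructing a ladder for it.

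	Let $t_1=0$, and always put $y^j=f(\theta^{t_j})$. For $j<m$, let $t_{j+1}$ be the first time $t>t_j$ at which $f(\theta^t)$ is at distance at least $\delta n$ from each of $y^1,\dots,y^j$. We have $F\ge\beta+4\eta$ throughout the walk, so by Lemma~\ref{lem:moving} the time $t_j+\tau$ qualifies. By induction $t_{j+1}$ exists and is at most $j\tau\le L$. Properties (L1) and (L3) are immediate. At time $t_{j+1}-1$ the output of $f$ was within distance $\delta n$ of one of $y^1,\dots,y^j$, and one step moves it by at most $\delta n$. This gives (L2).

	Hence $\sens(f)\le\gamma_0n$ implies $\E F\le\beta+6\eta$. In the original scale the error $6\eta$ becomes $6\eta R=1$. If instead $\sens(f)>\gamma_0n$, we use the fact that the original score never exceeds $\max\{\react(g),\steer(g)\}$ by more than $R$. In both cases the theorem holds with $\gamma=\gamma_0/R$.
\end{proof}

\section{A lower bound for binary maximisation} \label{sec:binary}

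In this section we prove our main result.

\begin{theorem} \label{thm:binary}
	For every integer $K\ge 2$ and every $0<\varepsilon\le 1$ there is a binary checksum problem, without free disposal and with maximum degree $\operatorname{poly}(K/\varepsilon)$, with the following properties.
	\begin{enumerate}
		\item For arbitrary non-negative weights, a $(1+\varepsilon)$-approximation can be computed deterministically in $O(\log^* n)$ rounds, and truthfully in expectation in $O(1)$ rounds.
		\item There is a distribution of types with weights in $\{0,1\}$, and for every large even $n$ an instance, on which every universally truthful $K$-approximation for weights in $\{0,1\}$ has sensitivity $\Omega(n)$ and needs $\Omega(\log n)$ rounds.
	\end{enumerate}
\end{theorem}

Let $d=10K$ and $Q=\lceil d(1+1/\varepsilon)\rceil$, so that $1-d/Q\ge 1/(1+\varepsilon)\ge 1/2$. Let $\Gamma$ be a triangle-free graph on $q=\operatorname{poly}(Qd)$ vertices in which every independent set has at most $q/(Qd)$ vertices. Note that $q\ge Qd$.

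The agents of the gadget are $A=[d]\times V(\Gamma)$. They form $d$ \emph{groups}, each a copy of $V(\Gamma)$. We describe allocations by the set of selected agents. For $a\in[d]$ and $u\in V(\Gamma)$, let $B(a,u)=\{a\}\times N_\Gamma(u)$. There are two kinds of options.
\begin{enumerate}
	\item A \emph{transversal} $y\in V(\Gamma)^d$ names one agent in each group. If the checksum $c$ is larger than $d$, it selects $\{(a,y_a):a\in[d]\}$. If $c\le d$, it \emph{misfires} and selects $B(c,y_c)$ instead.
	\item A \emph{fixed option} $(a,u)\in[d]\times V(\Gamma)$ selects $B(a,u)$ for every checksum.
\end{enumerate}
The gadget is $(1+\varepsilon)$-covered. A transversal selects the agents it names with probability $1-d/Q$, and every other outcome is produced by a fixed option with probability $1$.

A type is a uniformly random $\sigma\in V(\Gamma)^d$. It gives weight $1$ to the agents $(a,\sigma_a)$ and weight $0$ to all others.

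\subsection{Monotone algorithms must avoid misfires}

We say that group $a$ at a site of type $\sigma$ is \emph{trapped} if all agents of $B(a,\sigma_a)$ at that site are selected. If the site uses a transversal with $y_a=\sigma_a$ and its checksum is uniform, this happens with probability at least $1/Q$. A monotone algorithm must make it much rarer.

\begin{lemma} \label{lem:trap}
	Consider a deterministic algorithm that is monotone for weights in $\{0,1\}$, on any instance. For $\theta\sim\mu^n$, each group of each site is trapped with probability at most $1/(Qd)$.
\end{lemma}

\begin{proof}
	Fix a site, a group $a$ at that site, and all bids outside this group. Identify the agents of the group with $V(\Gamma)$. Let $I$ be the set of vertices $u$ such that all of $N_\Gamma(u)$ is selected when $u$ bids $1$ and the rest of the group bids $0$. We claim that $I$ is independent in $\Gamma$.

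	Suppose that $u,u'\in I$ are adjacent. When only $u$ bids $1$, the agent $u'$ is selected with bid $0$. By monotonicity $u'$ is still selected after raising its bid, that is, when exactly $u$ and $u'$ bid $1$. By symmetry, $u$ is also selected for these bids. But no outcome of the gadget selects two adjacent vertices in one group. An outcome contains either at most one vertex of the group, or a neighbourhood in $\Gamma$, and neighbourhoods are independent because $\Gamma$ is triangle-free.

	Hence $|I|\le q/(Qd)$. The vertex that bids $1$ is uniform and independent of the bids outside the group, so it lies in $I$ with probability at most $1/(Qd)$.
\end{proof}

We can therefore charge a large penalty for trapped groups at little cost to monotone algorithms. If option $o$ with checksum $c$ selects the set $S$, define
\[
	g(\sigma,o,c)=\bigl|\{a:(a,\sigma_a)\in S\}\bigr|-Q\cdot\bigl|\{a:B(a,\sigma_a)\subseteq S\}\bigr|.
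\]
The first term is the welfare at the site. The values of $g$ lie in an interval of length $R=2Qd$.

\begin{lemma} \label{lem:binary-score}
	We have $\react(g)\le 1$ and $\steer(g)\le 2$.
\end{lemma}

\begin{proof}
	A set $B(a,u)$ lies within one group, so its welfare is at most $1$. In particular, fixed options always have $g\le 1$.

	Consider a transversal $y$ that agrees with $\sigma$ in $j$ coordinates. Its welfare is at most $j+1$ for every checksum. For each $a$ with $y_a=\sigma_a$, the checksum $c=a$ traps group $a$. So under a uniform checksum the expected penalty is at least $j$, and $\E_c\,g\le 1$. This proves the first bound. For the second, a fixed $y$ has $\E_\sigma j=d/q\le 1$, and so $\E_\sigma\max_c g\le 2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:binary}}

\begin{proof}
	Take $D$ and $\gamma$ from Theorem~\ref{thm:stable} for the score $g$. Both $R$ and $\ln|Z|=\ln((q^d+dq)Q)$ are polynomial in $K/\varepsilon$, and hence so is $\Delta=D+dq$. Part~1 follows from Lemma~\ref{lem:algorithms}.

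	For part~2, fix a graph and tables that satisfy the conclusion of Theorem~\ref{thm:stable}. Fix the random bits of a universally truthful mechanism, and let $f$ be the resulting map from types to labellings. By Lemma~\ref{lem:trap}, the expected penalty at each site is at most $Q\cdot d/(Qd)=1$. Together with Lemma~\ref{lem:binary-score} this gives
	\begin{equation} \label{eq:binary}
		\frac1n\,\E[\text{welfare}]\ \le\ \E\,\Phi(\theta,f(\theta))+1\ \le\ 4+\frac{\sens(f)}{\gamma n}.
	\end{equation}

	On the other hand, for any $\theta$, let each site $v$ use the transversal $\theta_v$ and a uniform nonce. The expected welfare is at least $(1-d/Q)dn$, so $\OPT\ge dn/2=5Kn$. A $K$-approximation therefore has expected welfare at least $5n$. Averaging~\eqref{eq:binary} over the random bits shows that its sensitivity is at least $\gamma n$. By Lemma~\ref{lem:sensitivity}, its running time $T$ satisfies $D^{T+1}\ge\gamma n$.
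\end{proof}

\paragraph{Removing the labels.} The separation between deterministic algorithms and universally truthful mechanisms also holds if the output must be just a set of nodes. Attach to each site $\lceil\log_2|Z|\rceil$ blocks of $\lceil 1+1/\varepsilon\rceil$ additional agents. Take the parity of the number of selected agents in each block, and define the label of the site as the image of these bits under a fixed surjection onto $Z$. Feasibility is now a locally checkable property of the selected set. An algorithm can realise any label by omitting at most the lightest agent of each block, which keeps a $1/(1+\varepsilon)$ fraction of the weight of the block. The lower bound is unchanged if the new agents have weight $0$, and the degree is still $\operatorname{poly}(K/\varepsilon)$.

\subsection{Optimality}

For fixed $\varepsilon$, Theorem~\ref{thm:binary} gives $K=\Delta^{\Omega(1)}$. For our problem this is the right order up to the exponent. Ignoring the bids and using uniform transversals and nonces selects every agent with probability at least $1/(2q)\ge 1/(2\Delta)$.

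The number of rounds is tight for universally truthful mechanisms. This follows from the standard technique of optimising exactly inside random clusters.

\begin{lemma} \label{lem:upper}
	For every fixed $\varepsilon>0$, every checksum problem has a universally truthful $(1+\varepsilon)$-approximation for arbitrary non-negative weights that runs in $O(\log n)$ rounds.
\end{lemma}

\begin{proof}
	For every fixed $p>0$, the random shift algorithm of Miller, Peng and Xu~\cite{mpx} partitions $H$ in $O(\log n)$ rounds into clusters of diameter $O(\log n)$, cutting each edge with probability at most $p$. (We truncate the shifts at $O(\log n)$ so that the diameter bound always holds.) Run it with $p=\varepsilon/((1+\varepsilon)D^2)$. It does not use the bids.

	Call a site $u$ \emph{free} if $N^+(u)$ lies in one cluster, and give all other sites a fixed label. Every free site in $N^+(v)$ belongs to the cluster of $v$. So the allocations in a cluster depend only on the labels of its own free sites. Each cluster chooses these labels to maximise its welfare. For every partition this is maximisation over a fixed set, and hence monotone.

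	One possible choice is to copy an optimal labelling on the free sites. Then $v$ has its welfare from the optimal solution whenever all sites within distance $2$ of $v$ are in one cluster. These sites are spanned by at most $D^2$ edges, so this has probability at least $1-D^2p=1/(1+\varepsilon)$.
\end{proof}

\section{A lower bound with free disposal} \label{sec:disposal}

Lemma~\ref{lem:trap} relies on agents of weight $0$ whom the mechanism cannot turn away. In this section we give a separation that does not need them. In exchange, the allocations are not binary and the ratio of the fast algorithm is a large constant.

\begin{theorem} \label{thm:disposal}
	For every integer $K\ge 2$ there are constants $\alpha$ and $W$ and a bounded-degree checksum problem with free disposal, with the following properties.
	\begin{enumerate}
		\item For arbitrary non-negative weights, an $\alpha$-approximation can be computed deterministically in $O(\log^* n)$ rounds, and truthfully in expectation in $O(1)$ rounds.
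		\item There is a distribution of types with weights in $\{0,\dots,W\}$, and for every large even $n$ an instance, on which every universally truthful $K\alpha$-approximation for such weights has sensitivity $\Omega(n)$ and needs $\Omega(\log n)$ rounds.
	\end{enumerate}
\end{theorem}

The gadget offers $k$ levels of service. A higher level has a larger mean but a smaller chance of giving anything. Moving an agent up when its bid grows is then monotone on average, but not for each outcome.

Let $k=60K$, $\alpha=W=k^k$ and $U=k^{2k}$. Level $j\in[k]$ has \emph{capacity} $C_j=U/k^{2j}$. Thus $C_k=1$. Let $C=\sum_jC_j$. There are $M\ge C$ agents, and $Q$ is a multiple of $k^k$; we fix both numbers below. An option places at most $C_j$ agents on each level $j$, and each agent on at most one level. Unplaced agents receive $0$. Given the checksum $c$, an agent on level $j$ receives
\[
	\begin{cases}
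		\alpha k^j & \text{if } c=1,\\
		k^{2j} & \text{if } 1<c\le Q/k^j,\\
		0 & \text{otherwise.}
	\end{cases}
\]
Since $\alpha k^j\ge k^{2j}$, the mean of this allocation is at least $k^j$ and its maximum is $\alpha k^j$. Hence the gadget is $\alpha$-covered.

In a random type $\sigma$ the weights $\sigma_i$ of the $M$ agents are independent. Each equals $k^j$ with probability $C_j/M$ for $j\in[k]$, and is $0$ otherwise.

\subsection{The welfare of monotone algorithms}

For a weight $w$ and an allocation $x$, define
\[
	\psi(w,x)=w\,(x-w^2)_+\ +\ \mathbf 1\{w=W\}\sum_{j=1}^kC_j\,k^j\min\{x,k^{2j}\},
\]
and use the score $g(\sigma,o,c)=\sum_i\psi(\sigma_i,x_i(o,c))$. The function $\psi$ is non-decreasing in $x$, and it vanishes if $w=0$ or $x=0$. Let $\Lambda\ge 1$ be an integer upper bound on $\psi$ for $0\le w\le W$ and $0\le x\le\alpha k^k$. It depends only on $k$, and $0\le g\le C\Lambda$. We now fix $M=C^2\Lambda$ and $Q=k^kC\Lambda$.

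\begin{lemma} \label{lem:virtual}
	Consider a deterministic monotone algorithm, which may use free disposal, and let $f(\theta)$ be its labelling. Its expected welfare for $\theta\sim\mu^n$ is at most $n\,\E\,\Phi(\theta,f(\theta))$.
\end{lemma}

\begin{proof}
	Consider one agent, with weight $w$ and actual allocation $x$. Its value is
	\[
		wx=w\,(x-w^2)_++w\min\{x,w^2\}.
	\]
	The other bids are independent of $w$, so monotonicity gives
	\[
		\E\bigl[\min\{x,k^{2j}\}\bigm|w=k^j\bigr]\le\E\bigl[\min\{x,k^{2j}\}\bigm|w=W\bigr].
	\]
	Multiply by $k^j\Pr[w=k^j]=k^jC_j\Pr[w=W]$ and sum over $j$. This shows that $\E[wx]\le\E\,\psi(w,x)$. Finally, $x$ is at most the allocation given by the gadget, and $\psi$ is non-decreasing in $x$. Sum over all agents.
\end{proof}

\begin{lemma} \label{lem:disposal-score}
	We have $\react(g)\le 4U+1$ and $\steer(g)\le 1$.
\end{lemma}

\begin{proof}
	A fixed option places at most $C$ agents, and each has positive weight with probability $C/M$. Hence $\steer(g)\le C^2\Lambda/M=1$.

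	Now fix a type and an option, and let $c$ be uniform. The checksum $c=1$ contributes at most $C\Lambda/Q\le 1$ to $\E_c\,g$. Apart from this checksum, an agent on level $\ell$ receives $k^{2\ell}$ with probability at most $k^{-\ell}$, and otherwise nothing.

	The first term of $\psi(w,k^{2\ell})$ vanishes unless $w\le k^{\ell-1}$. Its total contribution is therefore at most
	\[
		\sum_{\ell=1}^kC_\ell\cdot k^{-\ell}\cdot k^{\ell-1}\cdot k^{2\ell}=U.
	\]
	The second term concerns only agents of weight $W$. For such an agent on level $\ell$ it contributes at most
	\[
		k^{-\ell}\sum_{j=1}^kC_j\,k^j\,k^{2\min\{j,\ell\}}=U\sum_{j=1}^kk^{-|j-\ell|}\le 3U.
	\]
	So $\max_o\E_c\,g$ is at most $1+U$, plus $3U$ for every agent of weight $W$. The expected number of these agents is $C_k=1$.
\end{proof}

\subsection{The optimal welfare}

It remains to show that a global solution can give many sites the checksum $1$. We combine a weak second moment bound with concentration, an idea due to Frieze~\cite{frieze}.

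\begin{lemma} \label{lem:opt}
	For any graph $H$, with probability at least $1/10$ over uniformly random tables, $\E_\theta\OPT\ge\alpha kUn/10$.
\end{lemma}

\begin{proof}
	First fix an option for each site. The tables then restrict to independent uniformly random functions of the nonces. Let $J$ be a largest set of sites that all have checksum $1$ under some choice of nonces, selected by a fixed rule from the restricted tables. We claim that $\E|J|\ge 2n/5$.

	Call a vector $r$ of nonces \emph{perfect} if it makes all checksums $1$, and let $X$ be the number of perfect vectors. Each $r$ is perfect with probability $Q^{-n}$, so $\E X=1$. Condition on $r$ being perfect, which fixes one entry of each table. Let $r'$ differ from $r$ exactly on a set $S$. Under $r'$, a site of $S$ either reads a new entry of its table, or reads the same entry with a different nonce of its own. It has checksum $1$ with probability $1/Q$ in the first case and $0$ in the second. So $r'$ is perfect with conditional probability at most $Q^{-|S|}$, and
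	\[
		\E X^2\le\sum_S(Q-1)^{|S|}Q^{-|S|}\le 2^n.
	\]
	Thus $\Pr[|J|=n]=\Pr[X>0]\ge(\E X)^2/\E X^2\ge 2^{-n}$. Changing one table changes $|J|$ by at most $1$, so~\eqref{eq:bd} gives $2^{-n}\le\exp(-2(n-\E|J|)^2/n)$. Hence $n-\E|J|\le n\sqrt{(\ln 2)/2}<3n/5$, which proves the claim.

	Now let the options depend on the types. If site $v$ has $Y_j$ agents of weight $k^j$, place $\min\{Y_j,C_j\}$ of them on level $j$. With checksum $1$ the welfare at $v$ is
	\[
		V_v=\alpha\sum_{j=1}^kk^{2j}\min\{Y_j,C_j\}\le\alpha kU.
	\]
	The variable $Y_j$ is binomial with mean $C_j$, so $\E(C_j-Y_j)_+=\frac12\E|Y_j-C_j|\le\frac12\sqrt{C_j}\le\frac12C_j$. Therefore $\E V_v\ge\alpha kU/2$.

	The distribution of the restricted tables does not depend on the options, so $J$ is independent of $\theta$. Over both the tables and the types, $\sum_{v\in J}V_v$ thus has mean at least $\alpha kUn/5$. It never exceeds $\alpha kUn$. So with probability at least $1/10$ over the tables, its mean over $\theta$ is at least $\alpha kUn/10$. This sum is a lower bound on $\OPT$.
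\end{proof}

\subsection{Proof of Theorem~\ref{thm:disposal}}

\begin{proof}
	Take $D$, $\gamma$ and $H$ from Theorem~\ref{thm:stable} for the score $g$. Part~1 follows from Lemma~\ref{lem:algorithms}.

	For large even $n$ there are tables that satisfy the conclusions of both Theorem~\ref{thm:stable} and Lemma~\ref{lem:opt}. Consider a universally truthful mechanism with sensitivity $s$ on this instance. Apply Lemmas~\ref{lem:virtual} and~\ref{lem:disposal-score} and Theorem~\ref{thm:stable} for each fixing of its random bits. Averaging gives
	\[
		\frac1n\,\E[\text{welfare}]\le 4U+2+\frac{s}{\gamma n}.
	\]
	For a $K\alpha$-approximation, Lemma~\ref{lem:opt} shows that the left side is at least $kU/(10K)=6U$. Hence $s\ge\gamma n$, and by Lemma~\ref{lem:sensitivity} the mechanism needs $\Omega(\log n)$ rounds.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ac} N.~Alon and F.~R.~K. Chung. Explicit construction of linear sized tolerant networks. \emph{Discrete Mathematics}, 72:15--19, 1988.

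\bibitem{at} A.~Archer and \'E.~Tardos. Truthful mechanisms for one-parameter agents. In \emph{Proc.\ FOCS}, 2001.

\bibitem{bh} G.~Bresler and B.~Huang. The algorithmic phase transition of random $k$-SAT for low degree polynomials. In \emph{Proc.\ FOCS}, 2021.

\bibitem{cil} S.~Chawla, N.~Immorlica, and B.~Lucier. On the impossibility of black-box transformations in mechanism design. arXiv:1109.2067, 2011.

\bibitem{dobzinski} S.~Dobzinski. A note on the power of truthful approximation mechanisms. arXiv:0907.5219, 2009.

\bibitem{dd} S.~Dobzinski and S.~Dughmi. On the power of randomization in algorithmic mechanism design. In \emph{Proc.\ FOCS}, 2009.

\bibitem{erdos} P.~Erd\H{o}s. Graph theory and probability II. \emph{Canadian Journal of Mathematics}, 13:346--352, 1961.

\bibitem{fss} J.~Feigenbaum, M.~Schapira, and S.~Shenker. Distributed algorithmic mechanism design. In \emph{Algorithmic Game Theory}, pages 363--384. Cambridge University Press, 2007.

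\bibitem{fhy} N.~Fleming, M.~Hopkins, and Y.~Yoshida. Sensitivity and locality lower bounds via low-soundness label cover. arXiv:2604.02582, 2026.

\bibitem{friedman} J.~Friedman. A proof of Alon's second eigenvalue conjecture and related problems. \emph{Memoirs of the American Mathematical Society}, 195(910), 2008.

\bibitem{frieze} A.~M. Frieze. On the independence number of random graphs. \emph{Discrete Mathematics}, 81:171--175, 1990.

\bibitem{gjw} D.~Gamarnik, A.~Jagannath, and A.~S. Wein. Hardness of random optimization problems for Boolean circuits, low-degree polynomials, and Langevin dynamics. arXiv:2004.12063, 2020.

\bibitem{gs} D.~Gamarnik and M.~Sudan. Limits of local algorithms over sparse random graphs. \emph{Annals of Probability}, 45(4):2353--2376, 2017.

\bibitem{hmv} A.~Hassidim, Y.~Mansour, and S.~Vardi. Local computation mechanism design. arXiv:1311.3939, 2013.

\bibitem{hr} J.~Hirvonen and S.~Ranjbaran. Designing local distributed mechanisms. arXiv:2411.06788, 2024. Version of June 2026.

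\bibitem{hs} B.~Huang and M.~Sellke. Strong low degree hardness for stable local optima in spin glasses. arXiv:2501.06427, 2025.

\bibitem{linial} N.~Linial. Locality in distributed graph algorithms. \emph{SIAM Journal on Computing}, 21(1):193--201, 1992.

\bibitem{mcdiarmid} C.~McDiarmid. On the method of bounded differences. In \emph{Surveys in Combinatorics}, pages 148--188. Cambridge University Press, 1989.

\bibitem{mpx} G.~L. Miller, R.~Peng, and S.~C. Xu. Parallel graph decompositions using random shifts. In \emph{Proc.\ SPAA}, 2013.

\bibitem{myerson} R.~B. Myerson. Optimal auction design. \emph{Mathematics of Operations Research}, 6(1):58--73, 1981.

\bibitem{pss} C.~Papadimitriou, M.~Schapira, and Y.~Singer. On the hardness of being truthful. In \emph{Proc.\ FOCS}, 2008.

\bibitem{ps} R.~Pass and K.~Seth. On the impossibility of black-box transformations in mechanism design. In \emph{Proc.\ SAGT}, 2014.

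\bibitem{vy} N.~Varma and Y.~Yoshida. Average sensitivity of graph algorithms. In \emph{Proc.\ SODA}, 2021.

\bibitem{wein} A.~S. Wein. Optimal low-degree hardness of maximum independent set. arXiv:2010.06563, 2020.

\end{thebibliography}

\end{document}
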